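# Sharp limits for the construction of probability maps under an unknown trend

Claude

*Autonomous unpublished manuscript*

**Summary:** A probability map displays, at each location, the probability that a pollutant stays below a critical value. García-Soidán and Menezes proposed kernel estimators of this map for the sum of an unknown trend and a strictly stationary, mixing noise, and stated that they are consistent. We determine how accurate such a map can be when one realization is sampled densely over a growing region. The noise is assumed to have continuous paths (no nugget) and a continuous marginal distribution, and the trend is subject only to a continuity condition. The kernel estimators are then inconsistent, with a limiting mean integrated squared error of 1/4 for the worst trend. For every such noise, even when its law is known, the minimax value of this error lies between 1/24 and 1/16. Two examples, both smooth and with a finite range of dependence, show that neither constant can be improved. The average of a kernel estimator and the empirical distribution function achieves 1/16, so it is within a factor 3/2 of the minimax value for every noise. No estimator chosen without knowledge of the noise law guarantees a smaller factor.

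**Keywords:** Distribution estimation; Kernel method; Minimax risk; Stationarity; Trend.

## 1. INTRODUCTION

Decisions about a contaminated area often rest on the probability that a concentration $Z(\mathrm s)$ exceeds a regulatory threshold $x$. Mapping this probability amounts to estimating:

$$F_{\mathrm s}(x)=\mathcal P(Z(\mathrm s)\le x) \tag{1}$$

at every location $\mathrm s$, usually from a single survey. The standard model for the data is:

$$Z(\mathrm s)=\mu(\mathrm s)+Y(\mathrm s),\qquad \mathrm s\in\mathbb R^d \tag{2}$$

where $\mu$ is a deterministic trend and $Y$ is a zero-mean, strictly stationary noise.

Indicator kriging (Journel, 1983) requires a variogram, and the nonparametric method of Fernández-Casal et al. (2018) estimates both a variogram and the trend. García-Soidán and Menezes (2017) introduced two-step kernel estimators that need neither. They stated that these are consistent under mixing and smoothness conditions when the region grows and the sampling becomes dense. We will see that this statement fails, which raises the question of what accuracy is attainable.

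The difficulty of separating a trend from correlated noise is well known (Hart and Wehrly, 1986; Cressie, 1993). Consistency results usually let the trend vary on the scale of the whole region, as in Kurisu (2022), whereas the trend in (2) is fixed. Exact minimax risks are known for a Bernoulli parameter, where one trial gives 1/16 (Hodges and Lehmann, 1950), and for an unrestricted distribution function (Phadia, 1973). These lower bounds do not transfer to (2). There, all the distributions are translates of a single one, which may be known, and every site has many correlated neighbors. To our knowledge, the sharp bounds for this model have not been determined.

We show that the minimax risk of the whole map lies between 1/24 and 1/16 for every mixing noise with continuous paths and a continuous marginal. Most of the work goes into proving that both constants are sharp. For the upper one, we construct a noise for which the entire field says almost nothing about $F_{\mathrm s}(x)$ beyond whether $Z(\mathrm s)\le x$. For the lower one, we construct a noise that can be removed from any trend, except for the ambiguity created by copies of the noise inside the trend.

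Several of our tools come from other areas. Shrinking an observation towards the overall mean is the credibility rule of Bühlmann (1967). Letting the trend imitate the noise is the symmetrization argument for arbitrarily varying channels, and our test of empirical independence resembles the decoders used for those channels (Csiszár and Narayan, 1988; Hughes, 1997). The examples also use dead leaves (Matheron, 1968), hard-core thinning (Matérn, 1960), translates of product measures (Shepp, 1965) and the family of distributions of Marshall and Olkin (1997).

Section 2 gives the risk of the kernel estimators and the minimax bounds. The two examples are described in Section 3, and conclusions are drawn in Section 4. The proofs are in the Appendices.

## 2. METHODS

Write $\omega_g(\mathrm s,h)=\sup_{\|\mathrm t\|\le h}|g(\mathrm s+\mathrm t)-g(\mathrm s)|$ for the local oscillation of a function $g$. We consider model (2), in any dimension $d\ge1$, under the following conditions:

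(i) $Y$ is $\alpha$-mixing, at any rate. Its paths and its marginal distribution function $F$ are continuous.

(ii) $Z$ is observed at $\mathrm s_i=\beta\mathrm u_i$, $1\le i\le n$. The $\mathrm u_i$ are independent of each other and of $Y$, with a common density $g_0$ of bounded support. Moreover, $\beta\to\infty$ and $n\beta^{-d}\to\infty$. The law of $\mathrm s_1$ is denoted by $\nu_n$.

(iii) The trend belongs to the class $\mathcal M$ of continuous functions such that:

$$\lim_{h\to0}\limsup_{n\to\infty}\int\min\{1,\omega_\mu(\mathrm s,h)\}\,\nu_n(d\mathrm s)=0$$

The class $\mathcal M$ contains every uniformly continuous function and almost every path of $Y$. From mixing we only use that $Y$ is ergodic and that the $\alpha$-coefficient between two sites vanishes as their distance grows.

A noise satisfying (i) is called *regular* if it has a finite range of dependence, its paths are $C^\infty$, and its joint densities at distinct sites are $C^\infty$ in both the sites and the values. With a smooth trend, such a noise meets the mixing and smoothness hypotheses of García-Soidán and Menezes (2017), read at distinct sites.

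Fix a threshold $x$. The risk of an estimated map $T=\{T_{\mathrm s}\}$, with values in $[0,1]$, is its mean integrated squared error:

$$R_n(T,\mu)=\mathrm E\int\big(T_{\mathrm s}-F_{\mathrm s}(x)\big)^2\,\nu_n(d\mathrm s)$$

### 2.1. Risk of the kernel estimators

The estimators of García-Soidán and Menezes (2017) have the form:

$$\hat F_{\mathrm s}(x)=\frac{\sum_iK\left(\frac{\mathrm s-\mathrm s_i}{h}\right)\tilde F_i(x)}{\sum_iK\left(\frac{\mathrm s-\mathrm s_i}{h}\right)},\qquad \tilde F_i(x)=\frac{\sum_jK_1\left(\frac{Z(\mathrm s_i)-Z(\mathrm s_j)}{h_1}\right)I_{\{Z(\mathrm s_j)\le x\}}}{\sum_jK_1\left(\frac{Z(\mathrm s_i)-Z(\mathrm s_j)}{h_1}\right)} \tag{3}$$

In their continuous version, the indicator is replaced by $\mathcal K_2((x-Z(\mathrm s_j))/h_2)$, where $\mathcal K_2$ is the distribution function of a kernel $K_2$. We assume that:

(iv) The kernels are densities supported in the unit ball and positive near the origin. The bandwidths are deterministic, with $h+h_1+h_2\to0$ and $nh^d\beta^{-d}\to\infty$.

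The last requirement ensures that most windows contain data. When the first denominator in (3) vanishes, we use the empirical distribution function $\mathbb F_n$ of all the observations instead.

For $\lambda\in[0,1]$, define:

$$T^\lambda_{\mathrm s}=\lambda\hat F_{\mathrm s}(x)+(1-\lambda)\mathbb F_n(x) \tag{4}$$

This is a distribution function in $x$, so it has no order relation problem. Its risk depends on the mean of the true map and on the variances between and within sites:

$$\bar F_n=\int F_{\mathrm s}(x)\,d\nu_n,\qquad B_n=\int\big(F_{\mathrm s}(x)-\bar F_n\big)^2d\nu_n,\qquad W_n=\int F_{\mathrm s}(x)\big(1-F_{\mathrm s}(x)\big)d\nu_n$$

These satisfy $B_n+W_n=\bar F_n(1-\bar F_n)$.

**Proposition 2.1** *Under (i)-(iv), either version of $\hat F_{\mathrm s}(x)$ equals $I_{\{Z(\mathrm s)\le x\}}$ with $\mathcal P\otimes\nu_n$-probability tending to one. Furthermore:*

$$R_n(T^\lambda,\mu)=\lambda^2W_n+(1-\lambda)^2B_n+o(1) \tag{5}$$

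Thus, (3) has risk $W_n+o(1)$. This tends to 1/4 when the trend is constant and $x$ is a median of $Z(\mathrm s)$, even for a regular Gaussian noise. The variance calculation in Appendix B of García-Soidán and Menezes (2017) misses this term because it factorizes the joint law of two pairs that both contain $Z(\mathrm s)$.

On the other hand, for every noise and every trend:

$$R_n(T^{1/2},\mu)=\tfrac14\bar F_n(1-\bar F_n)+o(1)\le\tfrac1{16}+o(1) \tag{6}$$

### 2.2. Bounds on the minimax risk

For a sequence of estimators $T$, define its worst-case risk and the minimax risk by:

$$\mathcal R(T,Y)=\sup_{\mu\in\mathcal M}\limsup_{n\to\infty}R_n(T,\mu),\qquad \mathcal R(Y)=\inf_T\mathcal R(T,Y)$$

The estimators in the infimum may depend on the complete law of $Y$. The trend is fixed before $n$ grows, as in the definition of consistency. Since $\mathcal M$ is closed under adding constants and multiplying by constants, $\mathcal R(Y)$ depends neither on $x$ nor on the scale of $Y$.

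**Theorem 2.2** *Under (i)-(iii), every noise satisfies:*

$$\frac1{24}\le\mathcal R(Y)\le\frac1{16}$$

*Over the regular noises, the infimum of $\mathcal R(Y)$ is $1/24$ and its supremum is $1/16$. These statements remain true if the estimators may use the whole field $\{Z(\mathrm s):\mathrm s\in\mathbb R^d\}$.*

The upper bound is (6), and the lower bound is proved in Appendix B. Sharpness follows from Theorems 3.1 and 3.2 below. In particular, the worst-case risk of (3) is always between four and six times the minimax risk. The theorem also gives the exact cost of not knowing the noise law.

**Corollary 2.3** *Assume (ii) and (iii). Let $Y$ range over the noises satisfying (i), and $T$ over the estimators that do not depend on the law of $Y$. Then:*

$$\inf_T\sup_Y\frac{\mathcal R(T,Y)}{\mathcal R(Y)}=\frac32$$

*The infimum is attained by $T^{1/2}$, with kernels and bandwidths as in (iv).*

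## 3. EXTREMAL EXAMPLES

### 3.1. A noise made of plumes

In the first example, both the trend and the noise are sums of pollution plumes of many sizes. The permanent plumes form the trend and the transient ones form the noise. The two types look alike, and each plume has a random texture that conceals the smaller plumes beneath it. A site therefore reveals little more than the size of the largest plume covering it. The frequencies of the two types are tuned so that this size matters only through the indicator of $Z(\mathrm s)\le x$.

**Theorem 3.1** *Assume (ii). For every $\varepsilon>0$ there is a regular noise $Y$ with the following property. For each $\lambda\in[0,1]$, there are a continuous distribution function $\bar F$ and a probability $\Pi$ on bounded trends with bounded derivatives of all orders such that, at every threshold $x$:*

*(a) For $\Pi$-almost every trend, $\bar F_n\to\bar F(x)$, and $B_n$ has a limit within $\varepsilon$ of $\lambda\bar F(x)(1-\bar F(x))$.*

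*(b) For every $n$ and every estimator, even one using the whole field:*

$$\int R_n(T,\mu)\,\Pi(d\mu)\ge\lambda(1-\lambda)\bar F(x)\big(1-\bar F(x)\big)-\varepsilon$$

*In particular, $\mathcal R(Y)\ge1/16-\varepsilon$.*

The proof is in Appendix C. By (5) and (a), the limiting risk of $T^\lambda$ on these trends is within $2\varepsilon$ of the bound in (b). Hence each estimator in (4) is nearly optimal for some population of trends, at all thresholds simultaneously.

### 3.2. A noise made of waves

In the second example, the noise is locally a periodic wave whose frequency is drawn from a large set. No trend can interfere with more than a few of these frequencies. The estimator finds the waves present in the data, keeps those that could be the noise, and averages the maps obtained by subtracting each of them. When the wave has a normal marginal distribution, the hardest case is that of exactly two candidates, which produces the constant 1/24.

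**Theorem 3.2** *Assume (ii) and (iii). For every $\varepsilon>0$ there are a regular noise $Y$ and an estimator $T$, based on the $n$ observations, such that $\mathcal R(T,Y)\le1/24+\varepsilon$.*

The proof is in Appendix D.

## 4. CONCLUSIONS

For a mixing noise with continuous paths and a continuous marginal, one survey cannot give a probability map that is consistent for all trends in $\mathcal M$. Averaging the kernel estimator with the empirical distribution function divides its worst-case risk by four. This keeps the estimator monotone and requires neither a trend nor a variogram. Complete knowledge of the noise law can remove at most one third of the remaining worst-case risk, and for some noises it removes almost none.

The constants 1/24 and 1/16 are approached by our examples, and we do not claim that they are attained. We have not determined $\mathcal R(Y)$ for a given Gaussian noise. The results do not cover noises with a nugget effect, such as those simulated by García-Soidán and Menezes (2017). The lower bounds also do not apply to narrower classes of trends, such as the linear ones.

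## APPENDIX

Three facts will be used throughout.

(F1) If $\xi$ is a bounded, measurable, stationary and ergodic field, then $\int\xi\,d\nu_n\to\mathrm E[\xi(0)]$ almost surely. This is the ergodic theorem, in the form that $\xi(\beta\,\cdot)$ almost surely converges weakly to its mean (Jikov et al., 1994, Theorem 7.2). Applied to $\min\{1,\omega_Y(\mathrm s,h)\}$, it shows that almost every path of $Y$ lies in $\mathcal M$.

(F2) Suppose that $\Pi$ is concentrated on $\mathcal M$ and $\int R_n(T,\mu)\,d\Pi\ge c$ for all $n$. Then some $\mu\in\mathcal M$ has $\limsup_nR_n(T,\mu)\ge c$, by Fatou's lemma applied to $1-R_n$.

(F3) Call a set of $C^\infty$ functions *tame* if the derivatives of each order, including order zero, are bounded uniformly over the set and over $\mathbb R^d$. Let $\zeta$ be a unit-variance Gaussian field obtained by convolving white noise with a smooth, compactly supported function. Let $X$ be an independent, centered, stationary field with finite range and paths in a tame set. Then $X+\sigma\zeta$ is regular for every $\sigma>0$. Indeed, the spectral density of $\zeta$ is positive almost everywhere, so its covariance matrices at distinct sites are nonsingular. The joint densities of $X+\sigma\zeta$ are then expectations of shifted normal densities, which can be differentiated under the expectation.

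## A. PROPERTIES OF THE KERNEL ESTIMATORS

We prove Proposition 2.1, working under $\mathcal P\otimes\nu_n$. Let $K$ be positive on a ball of radius $r_0$. Partition the sampling region into $O(\beta^dh^{-d})$ cells $C$ of diameter less than $r_0h$. The probability that the cell of $\mathrm s$ contains no sampled site is:

$$\sum_C\nu_n(C)\big(1-\nu_n(C)\big)^n=O\big(n^{-1}\beta^dh^{-d}\big)\to0$$

By (iii), path continuity and stationarity, $\omega_Z(\mathrm s,h)\to0$ in probability. Since $F$ is uniformly continuous, with probability tending to one we have:

$$|Z(\mathrm s)-x|>\omega_Z(\mathrm s,h)+h_1+h_2$$

Every $Z(\mathrm s_j)$ receiving positive weight in (3) is within $\omega_Z(\mathrm s,h)+h_1$ of $Z(\mathrm s)$. On the above event, it lies on the same side of $x$ as $Z(\mathrm s)$, at a distance greater than $h_2$ from $x$. Hence $\hat F_{\mathrm s}(x)=I_{\{Z(\mathrm s)\le x\}}$.

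Next, $\mathbb F_n(x)$ has mean $\bar F_n$ and variance at most $n^{-1}+\mathrm E[\alpha(\beta\|\mathrm u_1-\mathrm u_2\|)]$, which tends to zero. We may therefore replace $T^\lambda_{\mathrm s}$ by $\lambda I_{\{Z(\mathrm s)\le x\}}+(1-\lambda)\bar F_n$, changing the risk by $o(1)$. The latter has variance $\lambda^2F_{\mathrm s}(x)(1-F_{\mathrm s}(x))$ and bias $(1-\lambda)(\bar F_n-F_{\mathrm s}(x))$, which gives (5). ∎

## B. LOWER BOUNDS BY EXCHANGING TREND AND NOISE

**The lower bound in Theorem 2.2.** Draw the trend as an independent copy $Y'$ of $Y$, and let $x$ be a median of $Y(0)+Y'(0)$. Exchanging $Y$ and $Y'$ leaves $Z$ unchanged. Hence any estimator has the same mean squared error for the target $p=F(x-Y'(\mathrm s))$ as for $p^*=F(x-Y(\mathrm s))$, so that:

$$\mathrm E\big[(T_{\mathrm s}-p)^2\big]\ge\tfrac14\mathrm E\big[(p-p^*)^2\big]=\tfrac12\mathrm{Var}[p^*] \tag{A.1}$$

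To bound this variance, put $V=Y(\mathrm s)-x/2$ and $V'=Y'(\mathrm s)-x/2$. Let $U$ be the probability integral transform of $|V|$, which is uniform on $[0,1]$. Define $m(t)=\mathrm E[\operatorname{sign}V\mid U=t]$ and $M(t)=\int_t^1m$. The sign of $V+V'$ is that of the term with the larger absolute value, so:

$$1-2p^*=\mathrm E[\operatorname{sign}(V+V')\mid V]=U\operatorname{sign}V+M(U)$$

This variable has mean zero, by the choice of $x$. Since $M'=-m$ and $M(1)=0$, integration by parts yields:

$$4\,\mathrm{Var}[p^*]=\frac13+\int_0^1 2t\,m(t)M(t)\,dt+\int_0^1M(t)^2dt=\frac13+2\int_0^1M(t)^2dt\ge\frac13$$

Thus (A.1) is at least 1/24 at every site, and (F1) and (F2) give $\mathcal R(Y)\ge1/24$. ∎

**Proof of Corollary 2.3.** By (6) and the bound just proved, the ratio for $T^{1/2}$ is at most 3/2.

Conversely, take $Y$ from Theorem 3.2 and an independent copy $Y'$. After adding a constant to the trends, we may suppose that $F(x)=1/2$. The field $Z=Y+\sigma Y'$ can be read in two ways:

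- The noise is $Y$ and the trend is $\sigma Y'$. The target is $F(x-\sigma Y'(\mathrm s))$.
- The noise is $\sigma Y'$ and the trend is $Y$. The target is $F((x-Y(\mathrm s))/\sigma)$.

As $\sigma\to0$, these targets tend to $1/2$ and $I_{\{Y(\mathrm s)\le x\}}$, respectively. The average of the two risks is at least one quarter of the mean squared difference of the targets, hence at least $1/16-\varepsilon$ for small $\sigma$. The argument of (F2), applied to the mixture of the two readings, gives:

$$\max\{\mathcal R(T,Y),\mathcal R(T,\sigma Y)\}\ge\tfrac1{16}-\varepsilon$$

Since $\mathcal R(\sigma Y)=\mathcal R(Y)\le1/24+\varepsilon$, the result follows by letting $\varepsilon\to0$. ∎

## C. PROPERTIES OF THE PLUME NOISE

Write $\mathcal B(r)$ for the closed ball of radius $r$ about the origin. We first construct the texture of a plume.

**Lemma C.1** *Let $\mathcal G$ be a tame set containing $0$, and let $r,M>0$ and $0<\eta<1$. There is a random function $\psi\ge0$, with values in a tame set, that vanishes outside $\mathcal B(r)$ and is at least $M$ on $\mathcal B((1-\eta)r)$. Moreover, for every $g\in\mathcal G$ vanishing outside $\mathcal B((1-\eta)r)$, the laws of $\psi+g$ and $\psi$ are within $\eta$ in total variation.*

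*Proof.* Expand each such $g$ as $\sum_{k\ge1}g_k\varphi_k$ in the real trigonometric basis of $[-r,r]^d$, ordered by frequency and scaled so that $\sup|\varphi_k|=1$. By tameness, the numbers $\sigma_k=3k\eta^{-1}\sup_g|g_k|$ decrease faster than any power of $k$.

Let the $\xi_k$ be independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$. Take a smooth $\chi\ge0$ that equals one on $\mathcal B((1-\eta)r)$ and vanishes outside $\mathcal B(r)$, and set:

$$\psi=\chi\Big(M+\sum_k\sigma_k(1+\xi_k\varphi_k)\Big)$$

Only the last assertion needs checking. Since $g=\chi g$, adding $g$ amounts to shifting each $\xi_k$ by at most $\eta/(3k)$. The derivative of the square root of the density of $\xi_k$ has $L^2$ norm $\pi/2$, so a shift by $t$ has squared Hellinger distance at most $\pi^2t^2/4$. Squared Hellinger distance is subadditive over independent coordinates, and:

$$\sum_k\frac{\pi^2\eta^2}{36k^2}<\eta^2$$

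Total variation is bounded by Hellinger distance, which proves the lemma. ∎

We now prove Theorem 3.1. Fix a small $\delta>0$. It suffices to treat $\lambda\in[\delta,1-\delta]$ with errors bounded by an absolute multiple of $\delta$, since any other $\lambda$ can be replaced by the nearest point of this interval.

**Intensities.** For an integer $L$, put $b=L^{-1}\log(1/\delta)$ and, for $0\le j\le L$:

$$H_j=e^{-(L-j)b},\qquad G_j=\max\Big\{\delta,\frac{1-\lambda/H_j}{1-\lambda}\Big\},\qquad v_j=G_jH_j$$

Both $H_j$ and $G_j$ are non-decreasing from $\delta$ to 1, and:

$$H_j=\lambda+(1-\lambda)v_j\quad\text{whenever }v_j>\delta \tag{A.2}$$

For $j\ge1$, let $a_j=\log(G_j/G_{j-1})$ and $c_j=a_j+b$. Since $G_j-G_{j-1}\le b\delta^{-2}$, we have $a_j\le b\delta^{-3}$. Also, $\sum_jc_j=2\log(1/\delta)$. We can therefore choose $L$ large and $\eta$ small, independently of $\lambda$, so that:

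$$\max_jc_j\le\delta,\qquad \eta+\sum_j\big(2d\eta c_j+3^dc_j^2\big)\le\delta \tag{A.3}$$

In particular, $v_j-v_{j-1}\le\delta$.

**Plumes.** Let $r_j=(4/\eta)^j$, and choose $z_0$ with $\mathcal P(|\zeta(0)|>z_0)\le\eta$. Starting from $\mathcal S_0=\{0\}$ and $x_0=z_0$, define recursively, for $1\le j\le L$:

- The profile $\psi_j$, given by Lemma C.1 with $r=r_j$, $M=x_{j-1}+z_0+1$ and $\mathcal G=\mathcal S_{j-1}-\mathcal S_{j-1}$. A *plume of level $j$* is a translate of a possible value of $\psi_j$.
- The set $\mathcal S_j$ of sums of plumes of levels at most $j$ in which no point is covered by more than two plumes of any one level. This set is tame and translation invariant.
- The threshold $x_j=z_0+\sup\{g(\mathrm s):g\in\mathcal S_j,\ \mathrm s\in\mathbb R^d\}$, except that $x_L=+\infty$.

Independently for each level $j$, take a Poisson process of centers with $c_j$ expected points per ball of radius $r_j$. Each center carries an independent copy of $\psi_j$. Independently of this, it is *permanent* with probability $a_j/c_j$ and *transient* otherwise. A center is *active* if no other center of the same level and type lies within distance $2r_j$.

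Let $X'$ and $X$ be the sums of the active permanent and active transient plumes, respectively. These fields are independent and stationary, with finite range and paths in $\mathcal S_L$. The law of $X$ does not depend on $\lambda$. Set:

$$Y=X-\mathrm E[X(0)]+\zeta,\qquad \mu=X'+\mathrm E[X(0)]$$

Then $Y$ is regular by (F3), and $Z=X+X'+\zeta$. Let $\Pi$ be the law of $\mu$, and let $\bar F$ be the distribution function of $Z(0)$ when $\mu$ is drawn from $\Pi$. By stationarity, it is enough to study the site $\mathrm s=0$.

**Approximating the target.** Let $A$ be the highest level $l$ with a permanent center, active or not, in $\mathcal B(r_l)$, with $A=0$ if there is none. Define $A'$ likewise for the transient centers, and put $J=\max\{A,A'\}$. Then $A$ and $A'$ are independent, with:

$$\mathcal P(A\le j)=G_j,\qquad\mathcal P(A'\le j)=H_j,\qquad\mathcal P(J\le j)=v_j$$

Say that level $l$ is *simple* if it has exactly one center in $\mathcal B(3r_l)$ and this center lies in $\mathcal B((1-2\eta)r_l)$. Let $\Gamma$ be the event that every level $l$ is simple or has no center in $\mathcal B(r_l)$. Counting the expected numbers of centers in the outer annulus and of pairs of centers shows that $\mathcal P(\Gamma^c)$ is at most the sum over $j$ in (A.3).

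On $\Gamma\cap\{|\zeta(0)|\le z_0\}$, we have $Z(0)\le x_j$ if and only if $J\le j$. Conditioning on the permanent centers and their profiles gives:

$$\mathrm E\big|F_0(x_j)-H_jI_{\{A\le j\}}\big|\le\delta,\qquad|\bar F(x_j)-v_j|\le\delta$$

Given $x$, let $j$ be the smallest index with $v_j>\delta$ and $x\le x_j$. Either $v_{j-1}\le\delta$ or $x>x_{j-1}$, and in both cases $\bar F(x_j)-\bar F(x)\le3\delta$. Hence $p=H_jI_{\{A\le j\}}$ satisfies:

$$\mathrm E|F_0(x)-p|\le4\delta,\qquad|\bar F(x)-v_j|\le4\delta \tag{A.4}$$

By (A.2), $\mathrm{Var}[p]=v_jH_j-v_j^2=\lambda v_j(1-v_j)$. Together with (A.4) and (F1), this proves (a).

**Information in the highest level.** If $J\le j$, then $p=H_j$. For $i>j$, relation (A.2) gives:

$$\mathcal P(A\le j,\ J=i)=G_j(H_i-H_{i-1})=(1-\lambda)G_j\,\mathcal P(J=i)$$

Thus $\mathrm E[p\mid J]=\lambda I_{\{J\le j\}}+(1-\lambda)v_j$, and so:

$$\mathrm E\big[\mathrm{Var}[p\mid J]\big]=\lambda(1-\lambda)v_j(1-v_j) \tag{A.5}$$

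**Information in the rest of the field.** For $i\ge1$, let $E_i$ be the event that $J=i$ and level $i$ is simple. It depends only on the positions of the centers of levels at least $i$. On $E_i$, let $\mathrm t$ be the center of level $i$ in $\mathcal B(r_i)$. No other center of that level is within $2r_i$ of $\mathrm t$. Hence $\mathrm t$ is active, and changing its type does not change $Z$.

Delete all centers of levels below $i$ lying in $\mathcal B(r_{i-1})$, recompute which centers are active, and call the resulting field $Z^*$. Given $E_i$, the variable $A$ is determined by the deleted centers and the type of $\mathrm t$. Consequently, $p$ and $Z^*$ are independent given $E_i$.

The difference $Z-Z^*$ belongs to $\mathcal S_{i-1}-\mathcal S_{i-1}$. It vanishes outside $\mathcal B(4r_{i-1})=\mathcal B(\eta r_i)$, which is contained in $\mathrm t+\mathcal B((1-\eta)r_i)$. Neither this difference nor $p$ depends on the profile carried by $\mathrm t$. Condition on everything except that profile, including the sampling sites, and apply Lemma C.1. For any estimator $T_0$, we obtain:

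$$\begin{aligned}\mathrm E\big[(T_0(Z)-p)^2I_{E_i}\big]&\ge\mathrm E\big[(T_0(Z^*)-p)^2I_{E_i}\big]-\eta\mathcal P(E_i)\\&\ge\inf_{t\in[0,1]}\mathrm E\big[(t-p)^2I_{E_i}\big]-\eta\mathcal P(E_i)\end{aligned}$$

The final bound also holds for $E_0=\{J=0\}$, on which $p$ is constant. Since $\Gamma\cap\{J=i\}\subset E_i\subset\{J=i\}$, summing over $i$ yields:

$$\mathrm E\big[(T_0-p)^2\big]\ge\mathrm E\big[\mathrm{Var}[p\mid J]\big]-\mathcal P(\Gamma^c)-\eta$$

By (A.3)-(A.5), it follows that:

$$\mathrm E\big[(T_0-F_0(x))^2\big]\ge\lambda(1-\lambda)\bar F(x)\big(1-\bar F(x)\big)-10\delta$$

The same bound holds at every site, which proves (b). The last assertion of Theorem 3.1 follows from (F2), with $\lambda=1/2$ and $x$ a median of $\bar F$. ∎

## D. PROPERTIES OF THE WAVE NOISE

Let $\Phi$ be the standard normal distribution function, $\mathbb T=\mathbb R/\mathbb Z$ and $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Define the wave $\phi(\theta)=\Phi^{-1}(|1-2\theta|)$ for $\theta\in[0,1)$, with $\phi(0)=\phi(1/2)=0$. On $\mathbb T$, it is even, strictly decreasing on $(0,1/2)$ and continuous except at two points. If $\theta$ is uniform, $\phi(\theta)$ is standard normal.

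Regard functions on the unit cube as random variables under Lebesgue measure, and write $\|g\|_0=\int\min\{1,|g|\}$. For $1\le i\le N$, let $\theta_i(\mathrm s)=N^i\mathrm s^{(1)}\bmod1$, where $\mathrm s^{(1)}$ is the first coordinate of $\mathrm s$. Each $\theta_i$ is uniform.

**Lemma D.1** *For every $\varepsilon>0$ there are $N$, $\gamma'>0$ and a rule $z\mapsto\mathcal Tz$, producing $[0,1]$-valued functions on the cube, with the following property. For each measurable $\mu$, all but at most $\varepsilon N$ indices $k$ satisfy, for every $z$ and every $u\in\mathbb T$:*

$$\|z-\mu-\phi(\theta_k+u)\|_0\le\gamma'\ \Longrightarrow\ \int\big(\mathcal Tz-\Phi(\mu)\big)^2\le\tfrac1{24}+\varepsilon \tag{A.6}$$

*Proof.* Give $\mathbb K=[-\infty,\infty]$ the metric $|\Phi(t)-\Phi(t')|$, under which it is compact. For $V$ with values in $\mathbb K\times\mathbb T^r$, say that $\theta_i$ is *$\gamma$-independent* of $V$ if the law of $(\theta_i,V)$ is within $\gamma$ of the product of its two marginals in the bounded Lipschitz distance. For a set of indices $S$, write $\theta_S=(\theta_i)_{i\in S}$.

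The function:

$$\kappa(t)=\int_0^1\Phi(t+\phi(\theta))\cos(2\pi\theta)\,d\theta$$

is continuous on $\mathbb K$. It is positive on $\mathbb R$, because both factors are even and strictly decreasing on $(0,1/2)$, and the cosine has mean zero. Put $\tau=0.01\min_{|t|\le9}\kappa(t)$.

The rule depends on a constant $\gamma$ and proceeds as follows:

- Compute $\hat c_i=\int\Phi(z)e(-\theta_i)$ and form the list $\Lambda=\{i:|\hat c_i|\ge\tau\}$. By Bessel's inequality, $|\Lambda|\le\tau^{-2}$.
- For $i\in\Lambda$, define $u_i$ by $\hat c_i=|\hat c_i|e(u_i)$, and put $y_i=\phi(\theta_i+u_i)$.
- Accept $i\in\Lambda$ if $\theta_i$ is $\gamma$-independent of $(z-y_i,\theta_{\Lambda\setminus\{i\}})$.
- Let $\mathcal Tz$ be the average of $p_i=\Phi(z-y_i)$ over the accepted indices, or $\Phi(z)$ if there are none.

We choose $\gamma$, $\gamma'$ and $N$, in this order.

*Step 1: choice of $\gamma$.* We claim that, if $\gamma$ is small enough, then for all $N$ and $z$ every accepted index $k$ satisfies:

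$$\int(\mathcal Tz-p_k)^2\le\tfrac1{24}+\tfrac\varepsilon2 \tag{A.7}$$

Otherwise, take counterexamples with $\gamma\to0$. After relabeling and passing to a subsequence, the list is fixed, the accepted indices are $1,\dots,m$, and $k=1$. By compactness, we may also assume that the phases $u_i$ and the law of $(z,\theta_\Lambda)$ converge. The discontinuities of $\phi$ have probability zero in the limit, so the continuous mapping theorem applies both to the tests and to the integral in (A.7).

In the limit, each accepted $\theta_i$ is independent of $(z-y_i,\theta_{\Lambda\setminus\{i\}})$. It is therefore independent of the vector formed by $w=z-y_1-\dots-y_m$ and the other accepted phases $\theta_l$. Thus $w,y_1,\dots,y_m$ are mutually independent, and the $y_i$ are standard normal.

Condition on $w$. The error is zero if $m=1$ or $w=\pm\infty$. Otherwise, exchangeability gives:

$$\mathrm E\Big[\Big(\frac1m\sum_ip_i-p_1\Big)^2\Big]=\Big(1-\frac1m\Big)\big(\mathrm E[p_1^2]-\mathrm E[p_1p_2]\big)$$

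Since $p_i=\Phi(w+\sum_{l\ne i}y_l)$, the last two expectations are values of the standard bivariate normal distribution function at $(w/\sqrt m,w/\sqrt m)$, with correlations $1-1/m$ and $1-2/m$. The derivative of this function with respect to the correlation $\rho$ is the bivariate density (Plackett, 1954), which is at most $(2\pi)^{-1}(1-\rho^2)^{-1/2}$. Hence the error is at most $D_m/(2\pi)$, where:

$$D_m=\Big(1-\frac1m\Big)\Big(\arcsin\Big(1-\frac1m\Big)-\arcsin\Big(1-\frac2m\Big)\Big)$$

Now $D_2=\pi/12>0.261$, while $D_3<0.260$, $D_4<0.244$ and $D_5<0.228$. For $m\ge6$, the mean value theorem gives $D_m\le(1-1/m)(2m-1)^{-1/2}<0.260$. The limiting error is thus at most $D_2/(2\pi)=1/24$, a contradiction.

*Step 2: choice of $\gamma'$.* Call $k$ *good* for $\mu$ if $\theta_k$ is $\gamma'$-independent of $(\mu,\theta_S)$ for every set $S$ with $k\notin S$ and $|S|\le\tau^{-2}$. We show that good indices satisfy (A.6) when $\gamma'\le0.01$ is small enough, whatever $N$ may be. Write $y=\phi(\theta_k+u)$.

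Suppose first that $\{|\mu|\le9\}$ has measure at most 0.02. Wherever $|\mu|>9$, $|y|\le3$ and $|y_i|\le3$, we have $|\Phi(\mu+y-y_i)-\Phi(\mu)|\le\Phi(-3)$. Therefore:

$$\int|p_i-\Phi(\mu)|\le\gamma'+0.02+5\Phi(-3)<\tfrac1{24}$$

The same bound holds for $\Phi(z)$, so (A.6) follows whichever indices are accepted.

In the remaining case, $\int\kappa(\mu)\ge2\tau$. As $\gamma'\to0$, goodness with $S=\emptyset$ and the subsequence argument of Step 1 give, uniformly in $N$, $k$, $\mu$, $u$ and $z$:

$$\hat c_k-e(u)\int\kappa(\mu)\to0$$

Hence $k\in\Lambda$ for small $\gamma'$, and $u_k-u\to0$. It follows that $\Delta=\|z-y_k-\mu\|_0\to0$ uniformly. By goodness with $S=\Lambda\setminus\{k\}$, the variable $\theta_k$ is $(\gamma'+2\Delta)$-independent of $(z-y_k,\theta_S)$. Thus $k$ is accepted for small $\gamma'$. By (A.7), the integral in (A.6) is then at most $1/24+\varepsilon/2+2\Delta$, as required.

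*Step 3: choice of $N$.* We show that, for large $N$, the number of indices that are not good is bounded independently of $N$ and $\mu$.

For each $r\le\tau^{-2}$, the test functions defining the bounded Lipschitz distance on $\mathbb T\times\mathbb K\times\mathbb T^r$ form a compact set in the uniform norm. By the Stone–Weierstrass theorem, each is within $\gamma'/4$ of one of finitely many linear combinations of products of a continuous function $g$ on $\mathbb K$ and a character of $\mathbb T^{r+1}$.

A product that does not involve $\theta_k$ has the same integral under the joint law and under the product of the marginals. Any other product has integral zero under the product law. Under the joint law, its integral is:

$$\int g(\mu(\mathrm s))\,e\Big(\big(q_0N^k+q_1N^{i_1}+\dots+q_rN^{i_r}\big)\mathrm s^{(1)}\Big)d\mathrm s \tag{A.8}$$

where the integers $q_l$ are fixed, $q_0\ne0$, and $k,i_1,\dots,i_r$ are distinct.

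For each $k$, choose $i_1,\dots,i_r$ to maximize the modulus of (A.8). When $N>2\max_l|q_l|$, the frequency in (A.8) determines its signed digits in base $N$. Each frequency is therefore chosen by at most $r+1$ values of $k$. By Bessel's inequality, the sum over $k$ of the squared maxima is at most $(r+1)\sup|g|^2$. Only a bounded number of indices can then have a maximum above any given positive value.

Since finitely many products are involved, the claim follows. Taking $N$ large proves the lemma. ∎

**Proof of Theorem 3.2.** Take $N$ and $\gamma'$ from Lemma D.1. To each point of a unit-intensity Poisson process, attach three independent uniform marks: a priority in $[0,1]$, an index $k\in\{1,\dots,N\}$ and a phase $u\in\mathbb T$.

For $\sigma>0$, let $X^0(\mathrm s)$ be $\phi(\theta_k(\mathrm s)+u)$ truncated to $[-1/\sigma,1/\sigma]$, using the marks of the point of highest priority within distance $1/\sigma$ of $\mathrm s$. Put $X^0(\mathrm s)=0$ if there is no such point. This field is centered and has finite range, and it is stationary because the phases are uniform. Let $X$ be its convolution with a smooth density supported in $\mathcal B(\sigma)$. Then $Y=X+\sigma\zeta$ is regular, by (F3).

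Consider a unit cube with integer vertices. As $\sigma\to0$, with probability tending to one, a single Poisson point supplies the marks throughout the cube and its $\sigma$-neighborhood. Its index and phase are independent of this event. Since $\phi$ is integrable, truncation and smoothing have a vanishing effect in $L^1$. Hence, on that cube:

$$\mathrm E\|Y-\phi(\theta_k+u)\|_0\to0$$

with $k$ uniformly distributed, and the convergence is the same on all such cubes. By stationarity, this also implies $F\to\Phi$ uniformly. Fix $\sigma$ so that the above expectation is at most $\varepsilon\gamma'$ and $\sup|F-\Phi|\le\varepsilon$.

We may take $x=0$, so that $|F_{\mathrm s}(0)-(1-\Phi(\mu(\mathrm s)))|\le\varepsilon$. Let $z(\mathrm s)$ be the observation at the sampled site nearest to $\mathrm s$, and set $T=1-\mathcal Tz$ on each cube $C$. Lemma D.1 and Markov's inequality give:

$$\mathrm E\int_C\big(T_{\mathrm s}-F_{\mathrm s}(0)\big)^2d\mathrm s\le\frac1{24}+5\varepsilon+\frac1{\gamma'}\,\mathrm E\int_C\min\{1,|z-Z|\}\,d\mathrm s \tag{A.9}$$

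Let $\nu_n'$ be uniform on each cube and give it the same mass as $\nu_n$. The averages of $g_0$ over a shrinking grid converge to $g_0$ in $L^1$, so the total variation distance between $\nu_n$ and $\nu_n'$ tends to zero. For any $h$ as in (iv), Appendix A shows that $|z-Z|\le\omega_Z(\mathrm s,h)$ with $\mathcal P\otimes\nu_n$-probability tending to one. Hence $z-Z\to0$ in probability, for every $\mu\in\mathcal M$.

Averaging (A.9) over the cubes, with weights $\nu_n(C)$, we obtain $\mathcal R(T,Y)\le1/24+5\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎
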